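# Asymptotic KKT Conditions in Reflexive Banach Spaces without Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgens, Kanzow, Mehlitz, and Wachsmuth proved that local minimizers of smooth constrained optimization problems in Banach spaces are strong asymptotic KKT points, provided that the decision space is reflexive, the constraints have a weak closedness property, and the objective is weakly sequentially lower semicontinuous. Their proof relies on Clarke's generalized gradient and its calculus. We give a shorter route which uses no generalized derivatives: at a point supplied by Ekeland's principle, the multipliers come from the triangle inequality and one application of the Hahn–Banach theorem. The semicontinuity assumption on the objective is not needed. Under the two remaining assumptions, the same argument shows directly that suitable forms of asymptotic KKT regularity imply the constraint qualifications of Abadie and Guignard, without the separability required before.

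**Key words.** Asymptotic KKT Conditions, Asymptotic KKT Regularity, Constraint Qualifications, Hahn–Banach Theorem, Optimization in Banach Spaces

**AMS subject classifications.** 49K27, 90C30, 90C48

## 1. Introduction

This note is concerned with the program

$$
\underset{x\in C}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad G(x)\in K. \tag{P}
$$

Its data are real Banach spaces $X$ and $Y$, nonempty, closed, convex sets $C\subset X$ and $K\subset Y$, and continuously Fréchet differentiable maps $f\colon X\to\mathbb R$ and $G\colon X\to Y$. We write $\mathcal F:=C\cap G^{-1}(K)$ for the feasible set and $d_K$ for the distance function of $K$.

A local minimizer of (P) need not satisfy the Karush–Kuhn–Tucker (KKT) conditions. The asymptotic KKT (AKKT) conditions only ask that they hold, up to vanishing errors, along a sequence which approaches the minimizer. Conditions of this type were studied in [1, 2] for finite-dimensional programs, in [12] for convex problems, and in [11] for Hilbert spaces. The theory for (P) rests on the following theorem of Börgens, Kanzow, Mehlitz, and Wachsmuth [4, Prop. 3.3]. If $X$ is reflexive, $f$ is weakly sequentially lower semicontinuous near a local minimizer $\bar x$, and

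$$
\forall \{x^k\}\subset C\ \ \forall x\in C:\qquad x^k\rightharpoonup x,\quad d_K(G(x^k))\to0\quad\Longrightarrow\quad G(x)\in K, \tag{1.1}
$$

then $\bar x$ is a strong AKKT point.

The proof in [4] applies Ekeland's principle to $f+\|\cdot-\bar x\|_X^2+k\,d_K^2\circ G$. Since the norms may be nonsmooth, it then uses the Fermat rule, the sum rule, and two chain rules for Clarke's generalized gradient, together with the subdifferentials of $d_K$ and of the squared norm. Kruger and Mehlitz [8] later derived approximate stationarity conditions for much more general problems. Their nonconvex analysis uses the fuzzy sum rule for Fréchet subdifferentials, which is tied to Asplund spaces, whereas $Y$ is arbitrary in (P).

Our purpose is to prove the theorem without this machinery. From [4], we keep the idea of penalizing, applying Ekeland's principle, and using (1.1) on a weak limit. The derivation of multiplier rules from Ekeland's principle goes back to [5, 6]. We make two changes.

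First, we do not differentiate the penalty term. We only bound its increments by a norm. This gives one sublinear inequality, from which the Hahn–Banach theorem produces both multipliers and the residual at once.

Second, we replace $f$ by a sublinear upper estimate and start Ekeland's principle at $\bar x$. The proximal term and the semicontinuity assumption on $f$ are then superfluous. Such sublinear estimates are a standard way of handling Fréchet normals, see [10, Chap. 1].

Sublinear objectives also simplify the main applications of the theorem. In [4, Sec. 5], which extends finite-dimensional work from [2], the constraint qualifications of Abadie and Guignard are deduced from AKKT regularity when $X$ is reflexive and separable and (1.1) holds. Those proofs use a description of Fréchet normals by smooth convex functions and, for Abadie's condition, a diagonal argument and the polarity between the limiting normal cone and Clarke's tangent cone. We replace these tools by one explicit test function for each implication, and separability is no longer required.

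The note is structured as follows. Section 2 fixes the notation and states the two classical tools. Section 3 proves the theorem. Section 4, which is not needed for that proof, treats the two constraint qualifications. Section 5 contains some closing comments.

## 2. Preliminaries

The symbols $\to$, $\rightharpoonup$, and $\rightharpoonup^*$ stand for strong, weak, and weak\* convergence, and $B_\rho(x)$ is the closed ball of radius $\rho$ around $x$. The normal cone to $C$ at $x\in C$ is

$$
\mathcal N_C(x):=\{\mu\in X^*\mid \langle\mu,h\rangle_X\le0\ \ \forall h\in C-x\}.
$$

It is empty for $x\notin C$, and $\mathcal N_K$ is defined in the same way. A real-valued function is *sublinear* if it is subadditive and positively homogeneous. A continuous sublinear function is bounded in modulus by a multiple of the norm. Being convex, it is also weakly sequentially lower semicontinuous.

The first tool is Ekeland's variational principle [6], in the form of [3, Thm. 3.3.1].

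**Lemma 2.1.** *Let $S\subset X$ be closed, let $\varphi\colon S\to\mathbb R$ be continuous and bounded from below, and let $x^0\in S$ and $\varepsilon>0$. Then there is $z\in S$ with*

$$
\varphi(z)+\varepsilon\|z-x^0\|_X\le\varphi(x^0)
\qquad\text{and}\qquad
\varphi(z)\le\varphi(x)+\varepsilon\|x-z\|_X\quad\forall x\in S.
$$

The second tool is a version of the Hahn–Banach theorem due to Mazur and Orlicz [9]. We include its usual derivation.

**Lemma 2.2.** *Let $q$ be a continuous sublinear function on a normed space $E$ which is nonnegative on a nonempty convex set $D\subset E$. Then there is $\ell\in E^*$ with $\ell\le q$ on $E$ and $\ell\ge0$ on $D$.*

*Proof.* The function $\tilde q(u):=\inf\{q(u+te)\mid t\ge0,\ e\in D\}$ satisfies $-q(-u)\le\tilde q(u)\le q(u)$ and is sublinear. By the Hahn–Banach theorem, it has a linear minorant $\ell$, which is continuous since $\ell\le q$. For $e\in D$, we have $\ell(-e)\le\tilde q(-e)\le q(0)=0$. ∎

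## 3. Necessity of the Asymptotic KKT Conditions

Following [4], we put

$$
\mathcal M(x,r):=\bigl\{G'(x)^*\lambda+\mu \bigm| \lambda\in Y^*,\ \mu\in\mathcal N_C(x),\ \langle\lambda,y-G(x)\rangle_Y\le r\ \ \forall y\in K\bigr\}
$$

for $x\in X$ and $r\ge0$. These sets increase with $r$. The notion of interest, see [4, Defs. 3.1 and 3.2], can now be written as follows.

**Definition 3.1.** A point $\bar x\in\mathcal F$ is a *strong asymptotic KKT point* (s-AKKT point) if there are $x^k\in C$, $r^k\ge0$, and $v^k\in\mathcal M(x^k,r^k)$ with $x^k\to\bar x$, $r^k\searrow0$, and $f'(x^k)+v^k\to0$ in $X^*$.

We first treat sublinear objectives.

**Lemma 3.2.** *Let $X$ be reflexive, let (1.1) hold, and let $\bar x\in\mathcal F$. Let $p\colon X\to\mathbb R$ be continuous and sublinear with $p(x-\bar x)\ge0$ for all $x\in\mathcal F$ near $\bar x$. Then, for each $\varepsilon>0$, there are $z\in C\cap B_\varepsilon(\bar x)$ and $v\in\mathcal M(z,0)$ such that*

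$$
-\langle v,h\rangle_X\le p(h)+\varepsilon\|h\|_X\qquad\forall h\in X. \tag{3.1}
$$

*Proof.* After a translation, $\bar x=0$. Choose $\rho\in(0,\varepsilon]$ with $p\ge0$ on $\mathcal F\cap B_\rho(0)$, and set $S:=C\cap B_\rho(0)$. For $k\in\mathbb N$, let $z^k\in S$ be the point given by Lemma 2.1 for $\varphi_k:=p+k\,d_K\circ G$ and $x^0:=0$. Then

$$
p(z^k)+k\,d_K(G(z^k))+\varepsilon\|z^k\|_X\le0. \tag{3.2}
$$

Since $p$ is bounded on $S$, this forces $d_K(G(z^k))\to0$. By reflexivity, a subsequence of $\{z^k\}$ converges weakly to some $\hat z\in S$, and $\hat z\in\mathcal F$ by (1.1). Along this subsequence, (3.2) gives $\varepsilon\limsup\|z^k\|_X\le-p(\hat z)\le0$. Hence we can fix one $k$ such that $z:=z^k$ satisfies $\|z\|_X<\rho$.

The set $W:=\{w\in Y\mid d_K(G(z)+w)\le d_K(G(z))\}$ is convex and contains both $0$ and $K-G(z)$. Let $h\in C-z$ and $w\in W$. For small $t>0$, we have $z+th\in S$ and $tw\in W$. As $d_K$ is $1$-Lipschitz,

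$$
\begin{aligned}
d_K(G(z+th))-d_K(G(z))&\le d_K(G(z+th))-d_K(G(z)+tw)\\
&\le\|G(z+th)-G(z)-tw\|_Y.
\end{aligned}
$$

Moreover, $p(z+th)-p(z)\le t\,p(h)$. We insert both estimates into Ekeland's inequality $0\le\varphi_k(z+th)-\varphi_k(z)+\varepsilon t\|h\|_X$, divide by $t$, and let $t\searrow0$. The result is

$$
0\le p(h)+\varepsilon\|h\|_X+k\|G'(z)h-w\|_Y\qquad\forall h\in C-z\ \ \forall w\in W. \tag{3.3}
$$

Thus Lemma 2.2 applies on $X\times Y$ with

$$
q(h,y):=p(h)+\varepsilon\|h\|_X+k\|y\|_Y,\qquad D:=\{(h,G'(z)h-w)\mid h\in C-z,\ w\in W\}.
$$

Write the resulting functional as $\ell=(-v,\lambda)\in X^*\times Y^*$. The inequality $\ell\le q$ at $y=0$ is (3.1), while $\ell\ge0$ on $D$ reads

$$
\langle v-G'(z)^*\lambda,h\rangle_X+\langle\lambda,w\rangle_Y\le0\qquad\forall h\in C-z\ \ \forall w\in W.
$$

The choice $w=0$ gives $v-G'(z)^*\lambda\in\mathcal N_C(z)$. The choice $h=0$ gives $\langle\lambda,y-G(z)\rangle_Y\le0$ for all $y\in K$. Therefore, $v\in\mathcal M(z,0)$. ∎

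**Theorem 3.3.** *Let $X$ be reflexive and let (1.1) hold. Then every local minimizer $\bar x$ of (P) is an s-AKKT point, and one may take $r^k=0$ in Definition 3.1.*

*Proof.* Fix $k\in\mathbb N$ and set $p(h):=\langle f'(\bar x),h\rangle_X+\|h\|_X/k$. By local optimality and Fréchet differentiability, $0\le f(x)-f(\bar x)\le p(x-\bar x)$ for all $x\in\mathcal F$ near $\bar x$. Lemma 3.2 with $\varepsilon:=1/k$ yields $x^k\in C\cap B_{1/k}(\bar x)$ and $v^k\in\mathcal M(x^k,0)$, for which (3.1) says that $\|f'(\bar x)+v^k\|_{X^*}\le2/k$. Since $f'$ is continuous, $f'(x^k)+v^k\to0$. ∎

*Remark 3.4.* Theorem 3.3 contains [4, Prop. 3.3]. That the semicontinuity of $f$ can be omitted was noted in [4, Rem. 3.4] for locally Lipschitz continuous $f'$, provided that $X$ is a Hilbert space or $\partial\|\cdot\|_X^2$ is strongly monotone. Reflexivity cannot simply be dropped, see [4, Ex. 3.6].

## 4. Relations to the Constraint Qualifications of Abadie and Guignard

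Fix $\bar x\in\mathcal F$. The tangent cone $\mathcal T_{\mathcal F}(\bar x)$ consists of all strong limits of quotients $(x^k-\bar x)/t^k$ with $x^k\in\mathcal F$, $x^k\to\bar x$, and $t^k\searrow0$. The weak limits of such quotients form the weak tangent cone $\mathcal T^w_{\mathcal F}(\bar x)$. For the convex sets $C$ and $K$, the tangent cones $\mathcal T_C(\bar x)$ and $\mathcal T_K(G(\bar x))$ are the closed conic hulls of $C-\bar x$ and $K-G(\bar x)$. The linearization cone is

$$
\mathcal L_{\mathcal F}(\bar x):=\{d\in\mathcal T_C(\bar x)\mid G'(\bar x)d\in\mathcal T_K(G(\bar x))\}.
$$

Polar cones with respect to the pairing of $X$ and $X^*$ are marked by $^\circ$. We use the standard relations

$$
\mathcal T_{\mathcal F}(\bar x)\subset\mathcal T^w_{\mathcal F}(\bar x)\subset\mathcal L_{\mathcal F}(\bar x)=\mathcal M(\bar x,0)^\circ. \tag{4.1}
$$

For the second inclusion, note that $(x^k-\bar x)/t^k\rightharpoonup d$ implies $(G(x^k)-G(\bar x))/t^k\rightharpoonup G'(\bar x)d$, and that closed convex cones are weakly closed. The equality follows from $\mathcal M(\bar x,0)=G'(\bar x)^*\mathcal N_K(G(\bar x))+\mathcal N_C(\bar x)$ and the bipolar theorem.

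The next notions are those of [4].

**Definition 4.1.** Let $\bar x\in\mathcal F$.

(a) The point $\bar x$ is *s-AKKT regular* if $v\in\mathcal M(\bar x,0)$ whenever $x^k\to\bar x$, $r^k\searrow0$, $v^k\in\mathcal M(x^k,r^k)$, and $v^k\to v$. It is *sw-AKKT regular* if the same is true with $v^k\rightharpoonup^*v$ in place of $v^k\to v$.

(b) *Guignard's constraint qualification* (GCQ) holds at $\bar x$ if $\mathcal T^w_{\mathcal F}(\bar x)^\circ=\mathcal M(\bar x,0)$.

(c) *Abadie's constraint qualification* (ACQ) holds at $\bar x$ if $\mathcal T_{\mathcal F}(\bar x)=\mathcal L_{\mathcal F}(\bar x)$ and $\mathcal M(\bar x,0)=\mathcal L_{\mathcal F}(\bar x)^\circ$.

**Theorem 4.2.** *Let $X$ be reflexive, let (1.1) hold, and let $\bar x\in\mathcal F$.*

*(a) If $\bar x$ is s-AKKT regular, then GCQ holds at $\bar x$.*

*(b) If $\bar x$ is sw-AKKT regular, then ACQ holds at $\bar x$.*

*Proof.* We may assume that $\bar x=0$.

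(a) By (4.1), $\mathcal M(0,0)\subset\mathcal T^w_{\mathcal F}(0)^\circ$. Conversely, let $v\in\mathcal T^w_{\mathcal F}(0)^\circ$ and $k\in\mathbb N$, and set

$$
p(h):=-\langle v,h\rangle_X+\|h\|_X/k.
$$

Then $p\ge0$ on $\mathcal F$ near $0$. Otherwise, there would be feasible points $u^j\to0$ with $p(u^j)<0$, and a subsequence of $\{u^j/\|u^j\|_X\}$ would converge weakly to some $d\in\mathcal T^w_{\mathcal F}(0)$ with $\langle v,d\rangle_X\ge1/k$.

Lemma 3.2 with $\varepsilon:=1/k$ now gives $x^k\in B_{1/k}(0)$ and $v^k\in\mathcal M(x^k,0)$ with $\|v^k-v\|_{X^*}\le2/k$. By s-AKKT regularity, $v\in\mathcal M(0,0)$.

(b) Taking $x^k=0$ in Definition 4.1(a) shows that the convex cone $\mathcal M(0,0)$ is closed. Since $X$ is reflexive, (4.1) and the bipolar theorem give $\mathcal M(0,0)=\mathcal L_{\mathcal F}(0)^\circ$. By (4.1), it remains to prove that $d\notin\mathcal T_{\mathcal F}(0)$ implies $d\notin\mathcal M(0,0)^\circ$.

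Let $d\notin\mathcal T_{\mathcal F}(0)$. Then $d\ne0$, and there are $\delta,\tau>0$ with

$$
\|x-td\|_X\ge\delta t\qquad\forall x\in\mathcal F\ \ \forall t\le\tau. \tag{4.2}
$$

For $t>0$, this follows from the definition of the tangent cone, and for $t\le0$, it is trivial. Choose $\xi\in X^*$ with $\langle\xi,d\rangle_X=1$ and set

$$
p(h):=\|h-\langle\xi,h\rangle_X\,d\|_X-\delta\langle\xi,h\rangle_X.
$$

This function is continuous and sublinear, and $p(d)=-\delta$. By (4.2) with $t=\langle\xi,x\rangle_X$, it is nonnegative on $\mathcal F$ near $0$.

Lemma 3.2 provides $x^k\to0$ and $v^k\in\mathcal M(x^k,0)$ with $-v^k\le p+\|\cdot\|_X/k$. In particular, $\{v^k\}$ is bounded in the reflexive space $X^*$, so a subsequence converges weakly to some $v$ with $-v\le p$. By sw-AKKT regularity, $v\in\mathcal M(0,0)$. Since $\langle v,d\rangle_X\ge-p(d)=\delta>0$, we conclude that $d\notin\mathcal M(0,0)^\circ$. ∎

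*Remark 4.3.* In part (b), the set $\{p<0\}$ is an open convex cone around $d$ which misses $\mathcal F$ near $\bar x$. Cones of this kind are a classical device in the study of tangent and normal cones, see, e.g., [13]. Lemma 3.2 lets us use the defining function of the cone directly as an objective, so no smoothing is necessary.

## 5. Final Remarks

The proof of Theorem 3.3 uses Ekeland's principle, weak compactness, and the Hahn–Banach theorem, each in one place. Inequality (3.3) has the form of the first-order condition for an exact penalty function, as in Ioffe's approach to multiplier rules [7]. There, a regularity assumption makes the penalty exact at the minimizer. Here, (3.3) is only required at a nearby, possibly infeasible point, and reflexivity together with (1.1) suffices to find one.

## References

[1] R. Andreani, G. Haeser, and J. M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60 (2011), pp. 627–641.

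[2] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim., 26 (2016), pp. 96–110.

[3] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[4] E. Börgens, C. Kanzow, P. Mehlitz, and G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM J. Optim., 30 (2020), pp. 2956–2982. Numbering as in arXiv:1912.06531.

[5] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[7] A. D. Ioffe, *Necessary and sufficient conditions for a local minimum. 1: A reduction theorem and first order conditions*, SIAM J. Control Optim., 17 (1979), pp. 245–250.

[8] A. Y. Kruger and P. Mehlitz, *Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness*, ESAIM Control Optim. Calc. Var., 28 (2022), Paper No. 42.

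[9] S. Mazur and W. Orlicz, *Sur les espaces métriques linéaires II*, Studia Math., 13 (1953), pp. 137–179.

[10] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[11] D. Steck, *Lagrange Multiplier Methods for Constrained Optimization and Variational Problems in Banach Spaces*, PhD thesis, University of Würzburg, 2018.

[12] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim., 35 (1997), pp. 1434–1444.

[13] J. S. Treiman, *Characterization of Clarke's tangent and normal cones in finite and infinite dimensions*, Nonlinear Anal., 7 (1983), pp. 771–783.
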